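\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\GG}{\mathrm{G}}
\newcommand{\Bh}{\mathrm{Bh}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ca}{\mathsf{a}}
\newcommand{\cb}{\mathsf{b}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\cx}{\mathsf{x}}
\newcommand{\cy}{\mathsf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Joint Network-Source Coding with Side Information:\\ Optimal Check Weight up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
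\maketitle

\begin{abstract}
A binary memoryless source is to be delivered over a fixed acyclic network to several terminals, each with its own side information. Avin, Borokhovich, Cohen and Lotker proposed that every terminal decode from the syndrome of a sparse parity-check matrix. At fixed rates below one, their density bound allows check weights linear in the block length. We determine, for long blocks, the least possible maximum check weight up to an additive constant. Suppose the min-cut of terminal $t$ exceeds its conditional entropy by $\epsilon_t$, and the mean squared reliability $g_t$ of its side information is bounded away from $0$ and $1$. Near the cut-set bound, the optimum is $\max_t \log(1/\epsilon_t)/\log(1/g_t)+O(1)$. Our codes attain it with a number of arithmetic operations linear in the block length and with exponentially small block error. The source sends batches of checks that form a constant-weight code, so mixing in the network cannot make them heavier. We also prove that the additive constant must depend on the network.
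\end{abstract}

\section{Introduction}
We study the delivery of a source $X$, observed at one node of a network with noiseless links, to terminals $t\in T$ that hold correlated side information $Y^t$. The terminals may differ both in their connectivity and in what they already know. A typical case is a server updating a file whose clients store different old or corrupted copies.

The achievable rates are known. For one link they follow from the theorem of Slepian and Wolf \cite{SW}. Ho et al.\ \cite{Ho} extended this theorem to multicast networks, and Bakshi and Effros \cite{BE} showed that with side information the min-cut to each terminal need only exceed $\Hh(X|Y^t)$. On one link, decoding is made practical by sending the syndrome of a low-density parity-check (LDPC) code \cite{Wyner,LXG}. In a network, source coding and network coding cannot in general be separated without a loss of rate \cite{RJCE}, and a terminal receives linear combinations of the checks chosen by the source.

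Avin et al.\ \cite{ABCL} addressed this by sparsifying the matrix seen at each terminal. For a uniform binary source, block length $n$ and terminal rates $R_t$, their main theorem bounds the fraction of ones in this matrix by $D(\max_{t'}R_{t'}-R_t)+O(\log n/n)$, where $D$ is the binary distortion-rate function. The sparsification lemma behind it has leading term $D(R_t)$. For fixed rates in $(0,1)$ both expressions allow $\Theta(n)$ ones per check, and iterative decoding is examined there by simulation. Salamatian, Cohen and M\'edard \cite{SCM} later gave efficient codes when the side information is degraded and the network supports degraded message sets. Ye and Barg \cite{YB} gave polar codes for a broadcast channel whose receivers have side information. We know of no earlier result that determines the check weight needed in a general network.

For a single link, the work of Gallager \cite{Gallager}, Sason and Urbanke \cite{SU}, and Wiechman and Sason \cite{WS} shows that a gap $\epsilon$ requires average check weight at least $\log(1/\epsilon)/\log(1/g)-O(1)$, where $g$ is the mean squared reliability of the channel. The logarithmic order is attained under maximum-likelihood decoding \cite{SU}. Spatially coupled codes approach capacity under belief propagation (BP) \cite{KRU,KYMP}. For uncoupled single-edge-type ensembles on a non-erasure channel, Kudekar and Urbanke \cite{KU} recently showed that BP needs some checks of weight $\Omega(\epsilon^{-2/3}\log(1/\epsilon))$.

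\paragraph{Main Contribution:}
For a binary memoryless source and nondegenerate side information, we show that in any fixed acyclic network the largest of the single-link lower bounds is attained, up to an additive constant, by all terminals at once (Theorem \ref{main}). The constant density of \cite{ABCL} is thereby replaced by $O(\log(1/\epsilon)/n)$, with the optimal leading coefficient, and decoding provably succeeds with a linear number of arithmetic operations. We also prove a new converse: no additive constant serves all networks (Theorem \ref{lower}).

We confine network coding to small batches, as Yang and Yeung \cite{YY} do for erasure networks. The new step is to make each batch a repeated simplex code. All nonzero combinations of its checks then have the same weight, and each terminal sees a generalized LDPC code \cite{Tanner} whose constraint nodes are determined by its min-cut. We couple these codes spatially; see \cite{MOLC} for earlier coupled generalized LDPC codes. The analysis adapts the potential-function method of \cite{YJNP,KYMP,KRUwave}. We give it in full, since we need it for these constraint nodes and at essentially the smallest possible degree.

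Section \ref{prelim} sets up the model. Section \ref{sec main} states and proves the main theorem, Section \ref{sec lower} proves the network-dependent converse, and Section \ref{conc} concludes.

\section{Preliminaries}\label{prelim}
\paragraph{Network and Source Model:}
The network $\cN$ is a directed acyclic graph with a source node $s$, a set $T$ of $K$ terminals, and edges of unit capacity. Parallel edges are allowed, which covers rational capacities. Put $w_t=\mathrm{maxflow}(s,t)\ge1$ and $w=\max_t w_t$. A code of block length $n$ may send at most $\rho n$ bits on each edge, so the min-cut rate of terminal $t$ is $R_t=\rho w_t$.

For each $t$ the pairs $(X_i,Y_i^t)$ are i.i.d.\ with a known law. The source is binary, not necessarily uniform, and $Y^t$ has a finite alphabet. No relation is assumed between the side information of different terminals. With logarithms to base $2$, define
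\[
h_t=\Hh(X|Y^t),\qquad g_t=\E\big[\E[(-1)^X|Y^t]^2\big],\qquad \epsilon_t=R_t-h_t,
\]
\[
\epsilon=\min_t\epsilon_t,\qquad k_t^*=\frac{\log(1/\epsilon_t)}{\log(1/g_t)},\qquad k^*=\max_t k_t^*.
\]
For a uniform bit seen through a binary symmetric channel (BSC) with crossover probability $p$, we have $g_t=(1-2p)^2$. Inside the network we use any linear broadcast code.

\begin{fact}[\cite{Yeung}; in binary form, {\cite[Proposition 1]{ABCL}}]\label{broadcast}
For some integer $m$ depending only on $\cN$, there is a binary linear network code sending $m$ bits per edge with the following property. Put $u=mw$ and $r_t=mw_t$. On input $\bs\in\FF^u$, terminal $t$ obtains $\bs B_t$, where $B_t$ is a $u\times r_t$ matrix of rank $r_t$.
\end{fact}

\paragraph{Syndrome Decoding with Multiple Terminals:}
The following class contains the schemes of \cite{ABCL}.

\begin{definition}
In a \emph{syndrome code}, each terminal $t$ computes $X^n\bar H_t$ from its incoming edges, where $\bar H_t$ is a binary matrix with $n$ rows and at most $R_tn$ columns. It estimates $X^n$ from this syndrome and its side information. The columns are called \emph{checks}, and the \emph{weight} of a check is its number of ones.
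\end{definition}

The limit on the number of columns only excludes redundant checks, because the min-cut bounds the rank of $\bar H_t$ by $R_tn$. The operations inside the network are unrestricted.

\paragraph{Binary-Input Channels:}
A \emph{channel} $\cx$ has a uniform input bit $U$ and a finite-valued output $Z$. We identify it with the law of $\mu=\E[(-1)^U|Z]$. A convex combination of channels then means that one of them is chosen at random and the choice is revealed. Define the linear functionals
\[
\Hh(\cx)=\Hh(U|Z),\qquad \GG(\cx)=\E\mu^2,\qquad \Bh(\cx)=\E\sqrt{1-\mu^2}.
\]
Let $\cx\circledast\cy$ denote conditionally independent observations of one bit, and let $\cy^j$ be the $j$-fold $\circledast$-power. Put $\ip{\cx}{\cy}=\Hh(\cx\circledast\cy)$, extended bilinearly to differences of channels.

Write $\ca\preceq\cb$ if $\cb$ is a degraded version of $\ca$. Mixing and $\circledast$ preserve this order. Degradation increases $\Hh$ and $\Bh$ and decreases $\GG$. We use the standard relations (see \cite[Chapter 4]{RU})
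\begin{equation}\label{std}
\begin{gathered}
1-\GG\le \Hh\le\Bh\le\sqrt{1-\GG},\qquad \Hh\le1-\frac{\GG}{2\ln2},\\
\Bh(\cx\circledast\cy)=\Bh(\cx)\Bh(\cy).
\end{gathered}
\end{equation}
The bounds $1-\GG\le\Hh\le1-\GG/(2\ln2)$ hold pointwise in $\mu$, so they also apply to non-uniform bits. For the parity of independent, independently observed bits, the values of $\mu$ multiply, and so do the values of $\GG$.

\section{Efficient Decoding at the Optimal Density}\label{sec main}
We want one source encoder for which all the matrices $\bar H_t$ are sparse and efficiently decodable. Our main result says how sparse they can be.

\begin{theorem}\label{main}
For every network $\cN$ and $0<\gamma<1/2$ there is a constant $C$ such that the following holds whenever $\gamma\le g_t\le1-\gamma$ for all $t$ and $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] For all sufficiently large $n$ there is a linear syndrome code in which every check of every $\bar H_t$ has weight at most
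\[
k^*+C,
\]
and every row of $\bar H_t$ has at most $C\log(1/\epsilon)$ ones. The source encodes with at most $Cn\log(1/\epsilon)$ binary operations. Each terminal decodes with at most $Cn\epsilon^{-2}\log^2(1/\epsilon)$ real arithmetic operations, and its block error probability is at most $e^{-cn}$, where $c>0$ does not depend on $n$.
\item[(b)] In any sequence of syndrome codes with vanishing block error probability, the average check weight of $\bar H_t$ is at least $k_t^*-C$ for every $t$ and all sufficiently large $n$.
\end{enumerate}
\end{theorem}

In the normalization of \cite{ABCL}, the least achievable value of the largest density among the terminals is therefore $(k^*+O(1))/n$. Part (b) is the classical bound of \cite{Gallager,SU,WS} in source coding form; the contribution is part (a). The exponent $c$ and the required block length may depend on all parameters, including $\epsilon$.

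The assumption on $g_t$ keeps away from two degenerate cases. If $g_t=1$, the terminal already knows $X$. If $g_t=0$, then $X$ is uniform and independent of $Y^t$. The proof of (a) uses $g_t$ only as an upper bound, so (a) also covers $g_t<\gamma$ if $g_t$ is replaced by $\gamma$ in $k_t^*$.

In this section, implied constants depend only on $\cN$ and $\gamma$.

\subsection{Constant-Weight Batches}
Call the nonzero vectors $a\in\FF^u$ \emph{types}. A \emph{batch} has $\kappa$ sockets of each type, and each socket carries a bit. If socket $e$ has type $a_e$ and carries $x_e$, the source sends
\[
\bs=\sum_e x_ea_e
\]
through the code of Fact \ref{broadcast}. Terminal $t$ receives $\sum_e x_e\,a_eB_t$.

Every nonzero linear functional on $\FF^u$ equals $1$ on exactly $2^{u-1}$ types. Since $B_t$ has full column rank, \emph{every nonzero linear combination of the received bits is the parity of exactly $k=\kappa2^{u-1}$ sockets}. For example, $u=2$ and $\kappa=1$ give $\bs=(x_1+x_3,\,x_2+x_3)$, and the sum of the two coordinates again has weight two.

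\paragraph{Parameters:}
By \eqref{std}, $h_t\ge\gamma$. Also $\rho\le3/2$, since $\epsilon\le1/2$. Put $\rho'=\rho-\epsilon/(2w)$, so that $\rho'w_t\ge h_t+\epsilon_t/2$ and $\gamma/w\le\rho'\le3/2$.

Let $k=\kappa2^{u-1}$ be the least multiple of $2^{u-1}$ that is at least $k^*+C_0$. Here $C_0=C_0(\cN,\gamma)$ is sufficiently large; the estimates used to choose it have implied constants independent of $C_0$. Set
\[
\delta=\lfloor\rho'\kappa/m\rfloor,\qquad \tau=\delta/\kappa,\qquad \theta=m\tau/\rho'.
\]
Then $0\le1-\theta=O(1/k)$. For large $C_0$ we have $\theta\ge1/2$, and $\tau$ lies between two positive constants. Finally, set
\[
\Delta=\min\{\epsilon/8,\tau/12\},\qquad W=\lceil8\tau k^2/\Delta\rceil,\qquad L=W\lceil3w/\epsilon\rceil.
\]

\paragraph{The Graph:}
Let $M$ be the least multiple of $\kappa W^{(\delta+\kappa)2^u}$ with $\theta LM\ge n$. At each integer position place $M$ variables and $\tau M$ batches. A variable has $\delta$ sockets of each type.

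As in \cite{KRU}, give every socket an offset in $\{0,\dots,W-1\}$, so that at each position all offset patterns occur equally often among the variables, and likewise among the batches. For each position $i$, offset $o$ and type $a$, there are $M\delta/W$ variable sockets at $i$ with this offset and type. There are equally many such batch sockets at $i+o$. Match these two sets uniformly at random, independently for different $(i,o,a)$.

Keep the variables at positions $1,\dots,L$ and the batches at positions $1,\dots,L+W-1$. Sockets leading to discarded variables carry $0$. Assign the $n$ source bits to distinct, uniformly chosen variables, and set the other variables to $0$. This shortening adjusts the rate finely. All these choices are part of the code and are known to the terminals.

Each edge of the network carries $m\tau M(L+W-1)$ bits. Divided by $n$, this tends to $\rho'(1+(W-1)/L)<\rho$, so the capacities are respected for large $n$. In particular, $\bar H_t$ has at most $R_tn$ columns. Every check has weight at most $k\le k^*+C_0+2^{u-1}$. The bounds on row weights and encoding follow because each variable has $O(k)$ sockets. It remains to decode.

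\subsection{Analyzing Belief Propagation via a Potential Function}
Fix a terminal $t$ and write $r=r_t$. A socket of type $a$ is \emph{visible} if $aB_t\ne0$; the terminal ignores the others. A batch has $N=\kappa(2^u-2^{u-r})$ visible sockets, where $k\le N\le2k$, and a variable has $d=\tau N$. For large $C_0$ we have $d\ge16$ and $k\le2^{d-5}$. The labels $b_j=a_jB_t$ of the visible sockets of a batch run equally often through all nonzero vectors of $\FF^r$.

For the analysis, add to each variable an independent uniform bit known to the terminal, and adjust the syndromes accordingly. This only changes the signs of the BP log-likelihood ratios, and it makes the variables independent and uniform. As $n\to\infty$, a variable is a source bit with probability $\theta$ and is otherwise known. Its own observation is thus a channel $\cc$ with $\Hh(\cc)=\theta h_t$ and $\GG(\cc)=\theta g_t+1-\theta$. Since $\tau r=\theta\rho'w_t$,
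\begin{equation}\label{slack}
\tau r\ge\Hh(\cc)+\epsilon_t/4,\qquad \GG(\cc)\le g_t+O(1/k).
\end{equation}

Let $U_1,\dots,U_N$ be independent uniform bits, observed through independent copies of $\cx$ with outputs $Z_1,\dots,Z_N$, and let $S=\sum_jU_jb_j$. Denote by $\Gamma(\cx)$ the channel from $U_1$ to $(S,Z_2,\dots,Z_N)$. Every other socket gives the same channel, because $\mathrm{GL}_r(\FF)$ preserves the multiset of labels and is transitive on nonzero vectors. Define also
\begin{gather*}
F(\cy)=\cc\circledast\cy^{d-1},\qquad f_j(\cy)=\Hh(\cc\circledast\cy^j),\\
\Phi(\cx)=\Hh(S|Z^N),\qquad \Psi(\cx)=\Hh(U^N|S,Z^N)=N\Hh(\cx)-\Phi(\cx).
\end{gather*}
The maps $F$ and $\Gamma$ preserve $\preceq$. The constant-weight property gives
\begin{equation}\label{batch}
\GG(\Gamma(\cx))\ge\GG(\cx)^{k-1},\qquad
\Phi(\cx)\ge r-\log\big(1+(2^r-1)\GG(\cx)^k\big).
\end{equation}
For the first bound, keep only one parity of $S$ that involves $U_1$. For the second, Jensen's inequality gives $\Phi(\cx)\ge-\log\E\sum_b\Pr(S=b|Z^N)^2$. By Parseval's identity this expectation is $2^{-r}(1+(2^r-1)\GG(\cx)^k)$.

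The terminal runs BP with each batch as a single constraint node. The corresponding density evolution is
\begin{equation}\label{de}
\bar\cx_j=\frac1W\sum_{o=0}^{W-1}\cx_{j-o},\qquad
\cy_i=\frac1W\sum_{o=0}^{W-1}\Gamma(\bar\cx_{i+o}),\qquad
\cx_i^+=F(\cy_i)\quad(1\le i\le L),
\end{equation}
where $+$ marks the next iteration. Initially $\cx_i=\cc$ for $1\le i\le L$. Outside this range, $\cx_i$ is always the perfect channel. We study \eqref{de} through the potential
\[
P(\cx,\cy)=\frac{f_d(\cy)}d+\frac{\Psi(\cx)}N-\ip{\cx}{\cy}.
\]
The first lemma controls the increments of its terms.

\begin{lemma}\label{incr}
If $\ca\preceq\cb$ and $\cy\preceq\cy'$, then
\begin{gather}
0\le\ip{\cb-\ca}{\cy}\le\ip{\cb-\ca}{\cy'}\le\Hh(\cb)-\Hh(\ca),\label{i1}\\
d\,\ip{F(\ca)}{\cb-\ca}\le f_d(\cb)-f_d(\ca),\label{i2}\\
N\ip{\cb-\ca}{\Gamma(\ca)}\le\Psi(\cb)-\Psi(\ca)\le N\big(\Hh(\cb)-\Hh(\ca)\big).\label{i3}
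\end{gather}
\end{lemma}
\begin{proof}
Realize the four channels as chains $U\to Z_a\to Z_b$ and $U\to Z\to Z'$, independent given $U$. Then
\[
\ip{\cb-\ca}{\cy}=I(U;Z_a|Z_b,Z)=\Hh(Z_a|Z_b,Z)-\Hh(Z_a|Z_b,U).
\]
This is nonnegative, and it cannot decrease when $Z$ is replaced by $Z'$ and then by a constant. This proves \eqref{i1}.

For \eqref{i2}, replace the $d$ copies of $\ca$ by $\cb$ one at a time. Each step adds $\ip{\cb-\ca}{\mathsf z}$ for some $\mathsf z\succeq F(\ca)$, and \eqref{i1} applies.

For \eqref{i3}, do the same with the $N$ observations. In
\[
\Hh(U^N|S,Z^N)=\Hh(U_j|S,Z^N)+\Hh\big(U^N\,|\,U_j,S,(Z_l)_{l\ne j}\big)
\]
the last term does not depend on the $j$th channel. Hence the $j$th step adds $\ip{\cb-\ca}{\mathsf z}$ for some $\mathsf z\succeq\Gamma(\ca)$, and \eqref{i1} gives both bounds.
\end{proof}

The next lemma shows that the potential is negative until decoding is almost complete. Its first case is the one that determines $k^*$.

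\begin{lemma}\label{potential}
Let $C_0$ be sufficiently large. If $\cy$ is any channel and $\cx=F(\cy)$ satisfies $\GG(\cx)\le1-1/(4k)$, then $P(\cx,\cy)\le-\Delta/d$.
\end{lemma}
\begin{proof}
Write $f_j=f_j(\cy)$ and $D_j=f_j-2f_{j+1}+f_{j+2}$. Then $dP(\cx,\cy)=A-\tau\Phi(\cx)$, where
\begin{equation}\label{A}
A=f_d+d(f_{d-1}-f_d)=\Hh(\cc)-\sum_{j=0}^{d-2}(j+1)D_j.
\end{equation}
We first show that
\begin{equation}\label{curv}
D_j\ge\tfrac12\big(\GG(\cc\circledast\cy^{j+1})-\GG(\cc\circledast\cy^j)\big)^4.
\end{equation}
Let $Z,Z',Z''$ be conditionally independent observations of $U$ through $\cc\circledast\cy^j$, $\cy$ and $\cy$. Then $D_j=I(Z';Z''|Z)$. Put $\sigma=(-1)^U$, $\mu'=\E[\sigma|Z,Z']$ and $\mu''=\E[\sigma|Z,Z'']$.

Condition on $Z=z$, and let $v(z)=\mathrm{Var}(\mu')=\mathrm{Cov}(\mu',\sigma)$. If $v(z)>0$, the means of $\mu'$ and $\mu''$ given $\sigma$ are affine in $\sigma$ with slope $v(z)/\mathrm{Var}(\sigma)$. Hence
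\[
\mathrm{Cov}(\mu',\mu'')=v(z)^2/\mathrm{Var}(\sigma)\ge v(z)^2.
\]
Since $|\mu'\mu''|\le1$, Pinsker's inequality gives $I(Z';Z''|Z=z)\ge v(z)^4/2$. This is trivial if $v(z)=0$. The mean of $v(Z)$ is the difference in \eqref{curv}, so Jensen's inequality proves \eqref{curv}.

In particular, $f_j$ is convex in $j$ and $A\le\Hh(\cc)$. By \eqref{slack} and \eqref{batch},
\begin{equation}\label{dP}
dP(\cx,\cy)\le-\epsilon_t/4-\big(\Hh(\cc)-A\big)+\tau2^{r+1}\GG(\cx)^k.
\end{equation}
Put $\zeta=(\tau/24)^4$ and distinguish three cases.

\emph{Case 1: $\GG(\cx)\le\GG(\cc)+1/k$.} By \eqref{slack} and $g_t\ge\gamma$, we have $\GG(\cx)^k=O(g_t^k)$. Moreover $g_t^k\le(1-\gamma)^{C_0}\epsilon_t$. For large $C_0$ the last term of \eqref{dP} is at most $\epsilon_t/8$, so $dP\le-\epsilon_t/8$.

\emph{Case 2: $\GG(\cc)+1/k<\GG(\cx)\le1-\zeta$.} For some $j\le d-2$ the difference in \eqref{curv} is at least $1/(kd)$. Thus $\Hh(\cc)-A\ge(kd)^{-4}/2$. Since $d=O(k)$, this exceeds $\tau2^{r+1}(1-\zeta)^k$ for large $C_0$. So $dP\le-\epsilon_t/4$.

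\emph{Case 3: $\GG(\cx)>1-\zeta$.} Let $j=\lfloor d/2\rfloor$. Convexity gives $d(f_{d-1}-f_d)\le2(f_j-f_d)$. By \eqref{std},
\[
A\le2f_j\le2\Bh(\cc)\Bh(\cy)^j\le2\Bh(\cx)^{1/2}\le2\zeta^{1/4}=\tau/12.
\]
The hypothesis gives $\GG(\cx)^k\le e^{-1/4}$, so \eqref{batch} gives $\Phi(\cx)\ge-\log\frac{1+e^{-1/4}}2>\frac16$. Hence $dP\le-\tau/12$.
\end{proof}

We now convert this gap into progress at every iteration.

\begin{lemma}\label{converge}
Let $0<\beta\le1/4$. After $O(k\epsilon^{-2}+\log\log(1/\beta))$ iterations of \eqref{de}, we have $\Bh(\cx_i)\le\beta$ for all $i$.
\end{lemma}
\begin{proof}
Change the right boundary condition to $\cx_i=\cx_L$ for $i>L$. This only degrades the iterates, so it suffices to treat the new recursion. By induction it satisfies $\cx_i^+\preceq\cx_i\preceq\cx_{i+1}$. The sequences $\bar\cx_j$ and $\cy_i$ are then also increasing in the order $\preceq$.

Consider one iteration and put $\eta_i=\Hh(\cx_i)-\Hh(\cx_i^+)\ge0$. Since $\cx_0$ is perfect, summation by parts gives
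\begin{equation}\label{abel}
\ip{\cx_L}{\cy_L}=\sum_{i=1}^L\ip{\cx_i-\cx_{i-1}}{\cy_i}+\sum_{i=1}^{L-1}\ip{\cx_i}{\cy_{i+1}-\cy_i}.
\end{equation}
By \eqref{de}, the first sum equals $\sum_{j=1}^{L+W-1}\ip{\bar\cx_j-\bar\cx_{j-1}}{\Gamma(\bar\cx_j)}$. The mixtures $\bar\cx_j$ and $\bar\cx_{j-1}$ share a component of weight $1-1/W$. Hence their images under $\Gamma$ share a component of weight $(1-1/W)^{N-1}\ge1-N/W$. Applying \eqref{i1} to the remaining components, and then \eqref{i3}, we get
\[
\ip{\bar\cx_j-\bar\cx_{j-1}}{\Gamma(\bar\cx_j)}\le
\frac{\Psi(\bar\cx_j)-\Psi(\bar\cx_{j-1})}N+\frac NW\big(\Hh(\bar\cx_j)-\Hh(\bar\cx_{j-1})\big).
\]
As $\bar\cx_0$ is perfect and $\bar\cx_{L+W-1}=\cx_L$, the first sum in \eqref{abel} is at most $\Psi(\cx_L)/N+N/W$. By \eqref{i3}, this is at most $\Psi(\cx_L^+)/N+\eta_L+N/W$.

In the second sum, write $\cx_i=F(\cy_i)+(\cx_i-\cx_i^+)$ and note that $\cy_{i+1}-\cy_i=(\Gamma(\bar\cx_{i+W})-\Gamma(\bar\cx_i))/W$. By \eqref{i2} and \eqref{i1},
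\[
\ip{\cx_i}{\cy_{i+1}-\cy_i}\le\frac{f_d(\cy_{i+1})-f_d(\cy_i)}d+\frac{\eta_i}W.
\]
Substituting both bounds into \eqref{abel} and using $\ip{\cx_L^+}{\cy_L}\le\ip{\cx_L}{\cy_L}$ gives
\[
-P(\cx_L^+,\cy_L)\le\frac NW+\eta_L+\frac1W\sum_{i=1}^{L-1}\eta_i.
\]
Our choice of $W$ ensures $N/W\le\Delta/(2d)$. By Lemma \ref{potential}, every iteration with $\GG(\cx_L^+)\le1-1/(4k)$ therefore has
\[
\eta_L+\frac1W\sum_{i=1}^{L-1}\eta_i\ge\frac{\Delta}{2d}.
\]
Summed over all iterations, each $\eta_i$ is at most $1$. So there are at most $2d(1+L/W)/\Delta=O(k\epsilon^{-2})$ such iterations.

Afterwards $z=k(1-\GG(\cx_L))\le1/4$. Since $\cy_L\preceq\Gamma(\cx_L)$, \eqref{std} and \eqref{batch} give $\Bh(\cy_L)\le\sqrt z$. Hence
\[
z^+\le k\,\Bh(\cx_L^+)\le kz^{(d-1)/2}\le z^2,
\]
where we used $k\le2^{d-5}$. As $\Bh(\cx_i)\le\Bh(\cx_L)\le\sqrt z$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
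BP leaves a small fraction of errors, which we remove with the flipping algorithm of Sipser and Spielman \cite{SS}. We need two properties of the random graph, proved in Appendix \ref{app}. Put $\alpha=1/(2eL(1024Wk)^2)$.

\begin{proposition}\label{graph}
For each terminal, the following hold as $n\to\infty$.
\begin{enumerate}
\item For fixed $\ell$, the expected number of wrong decisions after $\ell$ iterations of BP is at most $M\sum_{i=1}^L\Bh(\cx_i)+o(M)$, where $(\cx_i)$ is the $\ell$th iterate of \eqref{de}.
\item With probability $1-o(1)$, for every set of $q\le\alpha M$ variables, at least $3dq/4$ batches are joined to the set by exactly one visible edge.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Apply Lemma \ref{converge} with $\beta=\alpha/(16KL)$. Since $k=O(\log(1/\epsilon))$ and $1/\beta$ is polynomial in $1/\epsilon$, this takes $\ell=O(k\epsilon^{-2})$ iterations. The expected number of errors at a terminal is then at most $\alpha M/(16K)+o(M)$.

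By Markov's inequality and a union bound, with probability at least $3/4-o(1)$ the code has two properties at every terminal: Proposition \ref{graph}(2) holds, and the expected number of BP errors, given the code, is at most $\alpha M/4$. Fix such a code. Changing one pair $(X_i,Y_i^t)$ affects a number of decisions that is bounded independently of $n$. By McDiarmid's inequality, BP makes at most $\alpha M/2$ errors, except with probability $e^{-cn}$.

Call a batch \emph{violated} if the current estimate does not reproduce the vector received for it. The terminal repeatedly flips any source bit whose flip reduces the number of violated batches.

Suppose there are $q$ errors, with $1\le q\le\alpha M$. A batch joined to the errors by exactly one visible edge is violated, since the label of that edge is nonzero. So at least $3dq/4$ batches are violated, and some wrong variable is the only error in at least $3d/4$ of its batches. Flipping it repairs these and violates at most $d/4$ others. The algorithm therefore cannot stop at such an estimate.

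Initially at most $d\alpha M/2$ batches are violated, and this number only decreases. For large $M$ it is less than $3d\lfloor\alpha M\rfloor/4$, so the number of errors never reaches $\lfloor\alpha M\rfloor$. Hence the algorithm stops at $X^n$.

One BP iteration costs $O(nk)$ operations, because all messages leaving a batch are computed by a forward-backward pass over its $2^r$ partial sums. There are $O(n)$ flips, and the updates after each cost $O(k^3)$. The total is $O(n\epsilon^{-2}\log^2(1/\epsilon))$.

(b) Let the checks of $\bar H_t$ have weights $k_j$, with mean $\bar k$. Fano's inequality, \eqref{std} and convexity give
\[
nh_t-o(n)\le\Hh\big(X^n\bar H_t\,|\,Y^t_1,\dots,Y^t_n\big)
\le\sum_j\Big(1-\frac{g_t^{k_j}}{2\ln2}\Big)\le R_tn\Big(1-\frac{g_t^{\bar k}}{2\ln2}\Big).
\]
As $R_t\ge\gamma$, we obtain $g_t^{\bar k}\le2\epsilon_t/\gamma$ for large $n$. Taking logarithms completes the proof.
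\end{proof}

\begin{remark}
In general, (a) cannot hold with $k_t^*$ in place of $k^*$ at each terminal. Let $X$ be uniform, and let two terminals be fed through one common edge. Give the first a BSC and the second an erasure channel, both with conditional entropy $1/2$. Then $g_1\approx0.61$ and $g_2=1/2$.

The second terminal has at least $n/2-o(n)$ independent checks, say of weight at most $k$. Extend them to a basis of the span of both terminals' checks, which has dimension at most $\rho n$. Applying the argument for (b) to this basis and to $Y^1$ gives
\[
n/2-o(n)\le\rho n-(n/2-o(n))\,g_1^k/(2\ln2).
\]
Thus $k\ge k_1^*-O(1)$, although $k_1^*\approx1.39\,k_2^*$.
\end{remark}

\section{A Network-Dependent Lower Bound}\label{sec lower}
The additive loss in Theorem \ref{main} cannot be bounded uniformly over networks. A network can force one syndrome space to contain many more light checks than its dimension, and we show that these dependent checks also reduce the entropy of the syndrome.

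Let $p<1/2$ have binary entropy $1/2$, and put $g=(1-2p)^2$. For $J\ge2$, the network $\cN_J$ has two parallel edges from $s$ to a node $v$, and one edge from $v$ to each of $v_1,\dots,v_J$. Terminal $t_i$ has an edge from $v_i$. For $i<j$, terminal $t_{ij}$ has edges from $v_i$ and $v_j$.

The source is uniform. Each $t_{ij}$ observes it through a BSC with crossover probability $p$, and each $t_i$ through a BSC with conditional entropy $1/8$. Thus $\gamma$ can be chosen independently of $J$. Take $\rho=1/4+\epsilon/2$. For small $\epsilon$, the least slack is $\epsilon$ and $k^*=\log(1/\epsilon)/\log(1/g)$.

\begin{theorem}\label{lower}
Fix $J\ge2$, and let $\epsilon>0$ be sufficiently small in terms of $J$. Every sequence of syndrome codes for this instance with vanishing block error probability has, for all large $n$, a check of weight at least
\[
k^*+\frac{\log(J/250)}{\log(1/g)}.
\]
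\end{theorem}
\begin{proof}
Let $k$ be the largest check weight. We must show that $g^k\le250\epsilon/J$. We may assume $k\le2k^*$, since otherwise $g^k<\epsilon^2\le\epsilon/J$.

Let $\xi\in\FF^n$ have i.i.d.\ Bernoulli$(p)$ entries, and put $\chi_\lambda=(-1)^{\xi\cdot\lambda}$. If $\lambda$ has weight $l$, then $\E\chi_\lambda=g^{l/2}$. For a subspace $V'\subseteq\FF^n$ define
\[
\df(V')=\dim V'-\Hh\big((\chi_\lambda)_{\lambda\in V'}\big).
\]
This quantity is nondecreasing under inclusion.

Let $V$ be the span of the checks of all terminals. All syndromes are determined by the bits entering $v$, so $\dim V\le2\rho n=n/2+\epsilon n$. At $t_{12}$ the noise is independent of the side information, so Fano's inequality gives $\Hh((\chi_\lambda)_{\lambda\in V})\ge n/2-o(n)$. Hence, for large $n$,
\begin{equation}\label{def}
\df(V)\le2\epsilon n.
\end{equation}

\emph{Finding many well-separated checks.} By Fano's inequality, $t_i$ has a set $\Lambda_i$ of $\nu=\lceil n/10\rceil$ independent checks. Let $V_i$ be their span. The syndrome of $X^n$ on $V_i\cap V_j$ is a function of the input of $v_i$, and also of the input of $v_j$. These two inputs thus have joint entropy at most $2\rho n-\dim(V_i\cap V_j)$. Since $t_{ij}$ decodes, $\dim(V_i\cap V_j)\le2\epsilon n$.

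Put $D=2Jk$ and define $k_0$ by $g^{k_0/2}=1/D$. Let $V_0$ be spanned by the vectors in $V$ of weight less than $k_0$. Applying \eqref{std} to a basis of such vectors gives $\df(V_0)\ge\dim V_0/(2D^2\ln2)$. By \eqref{def}, $\dim V_0\le3D^2\epsilon n$.

Call a coordinate \emph{heavy} if it occurs in more than $D$ of the $J\nu$ chosen checks. There are at most $J\nu k/D=\nu/2$ heavy coordinates. Prune each $\Lambda_i$ in three steps.
\begin{enumerate}
\item Keep a maximal subset that is independent modulo $V_0$. This removes at most $\dim V_0$ checks.
\item Remove the checks lying in $V_j+V_0$ for some $j\ne i$. For each $j$, there are at most $\dim(V_i\cap V_j)+\dim V_0$ of them.
\item Remove the checks supported on heavy coordinates. By independence, there are at most $\nu/2$ of them.
\end{enumerate}
The first two steps remove at most $J(2+3D^2)\epsilon n$ checks. This is at most $\nu/4$ for small $\epsilon$, since $D\le4Jk^*$. The union $\Lambda$ of the pruned sets therefore has at least $J\nu/4$ elements. They are distinct modulo $V_0$, so the sum of any two has weight at least $k_0$.

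\emph{Summing their contributions.} Order the coordinates with the heavy ones first. Let $\Lambda^{(j)}$ consist of the checks in $\Lambda$ whose last nonzero coordinate is $j$, and put $q_j=|\Lambda^{(j)}|$. The last coordinate of such a check is not heavy, so $q_j\le D$. Let $V^{(j)}$ consist of the vectors in $V$ supported on the first $j$ coordinates.

Suppose $q_j>0$, and choose $\lambda_0\in\Lambda^{(j)}$. Then $V^{(j)}$ is spanned by $V^{(j-1)}$ and $\lambda_0$. Put
\[
\mu=\E\big[\chi_{\lambda_0}\,\big|\,(\chi_\lambda)_{\lambda\in V^{(j-1)}}\big],\qquad
\phi=\sum_{\lambda\in\Lambda^{(j)}}\chi_{\lambda+\lambda_0}.
\]
Each $\lambda+\lambda_0$ in this sum lies in $V^{(j-1)}$, so
\[
\E[\mu\phi]=\sum_{\lambda\in\Lambda^{(j)}}\E\chi_\lambda\ge q_jg^{k/2}.
\]
The separation of the checks gives $\E\phi^2\le q_j+q_j^2g^{k_0/2}\le2q_j$. By the Cauchy--Schwarz inequality, $\E\mu^2\ge q_jg^k/2$. The chain rule and \eqref{std} now give
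\[
\df(V^{(j)})-\df(V^{(j-1)})\ge\frac{q_jg^k}{4\ln2},
\]
which also holds when $q_j=0$. Summing over $j$ and using \eqref{def}, we get $2\epsilon n\ge Jng^k/(160\ln2)$. Since $320\ln2<250$, the theorem follows.
\end{proof}

\section{Conclusion}\label{conc}
For a binary memoryless source with nondegenerate side information, a fixed network raises the required check weight by at most an additive constant over that of its most demanding terminal. This remains true when all terminals must decode with a linear number of operations. The constant from our construction is exponential in the dimension $u$ of the network code, whereas Theorem \ref{lower} forces only logarithmic growth in the number of terminals. Its true order remains open.

\appendix
\section{Proof of Proposition \ref{graph}}\label{app}
\begin{proof}
1. Explore the visible neighborhood of depth $2\ell$ of a uniformly chosen variable at position $i$. Its size is bounded independently of $M$, while each matching has $M\delta/W$ edges. It is therefore a tree with probability $1-o(1)$.

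All offset patterns are equally frequent. So, in the limit, the other sockets of each newly reached node have independent uniform offsets. Likewise, the variables at positions $1,\dots,L$ are source bits independently with probability $\theta$.

On a tree, a BP message is the exact posterior given the observations and syndromes in its subtree. Since $\Gamma$ does not depend on the socket, induction shows that the messages leaving a variable at position $i$ correspond to the channel $\cx_i$ of \eqref{de}, for every visible type. The final decision uses at least as much information. Its error probability, with ties counted as errors, is thus at most $\Bh(\cx_i)+o(1)$. Summing over the variables proves the claim.

2. Fix a set of $q\le\alpha M$ variables, and expose the partners of its $dq$ visible sockets one at a time. Call an exposure a \emph{repeat} if it reaches a batch that was reached before.

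At each step the relevant matching has at least $M\delta/W-\delta q\ge M\delta/(2W)$ free batch sockets. At most $\kappa dq=\delta Nq$ of them belong to batches already reached. The conditional probability of a repeat is therefore at most $2WNq/M\le4Wkq/M$. Since $d\ge16$, the probability of at least $dq/8$ repeats is at most
\[
2^{dq}(4Wkq/M)^{dq/8}=(1024Wkq/M)^{dq/8}\le(1024Wkq/M)^{2q}.
\]
There are at most $(eLM/q)^q$ sets of size $q$. So the probability that some set has this many repeats is at most
\[
\sum_{1\le q\le\alpha M}\Big(\frac{q}{2\alpha M}\Big)^q.
\]
Each term tends to $0$ and is at most $2^{-q}$, so the sum is $o(1)$. A set with fewer than $dq/8$ repeats reaches at least $dq-2\cdot dq/8=3dq/4$ batches exactly once.
\end{proof}
\end{document}
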